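\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\title{A characterization of regret-free truth-telling positional voting rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positional voting rule maximizes a symmetric and nondecreasing function of the positions that an alternative occupies in the agents' strict rankings. Maxmin and scoring rules are examples. For any number $n\geq 2$ of agents and $m\geq 3$ of alternatives, we determine which positional rules are regret-free truth-telling when ties are broken by a fixed agent or by a fixed order. With a tie-breaking agent, they are exactly the generalized maxmin rules, which use only the worst position of each alternative, up to a cap, and the number of agents who place it there. With a tie-breaking order, they are the generalized maxmin rules that meet an explicit arithmetic condition. This extends the maxmin theorem of Arribillaga, Bonifacio and Fernandez and settles the case of scoring rules that they left open. As a by-product, we remove the monotonicity assumption from their impossibility result for Condorcet consistent rules, which applies when $n\geq 3$ and $(n,m)\neq(4,3)$.
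\end{abstract}

\section{Introduction}

With three or more alternatives and unrestricted preferences, every onto and non-dictatorial voting rule can be manipulated \citep{gibbard,satterthwaite}. An agent who learns only the outcome of an election, however, may be unable to tell that lying would have paid. A rule is regret-free truth-telling, in the sense of \citet{fernandez}, if a truthful agent never finds a report that dominates the truth across the profiles compatible with the outcome he observes.

\citet{abf}, henceforth ABF, study this property for several families of voting rules, breaking ties by a fixed order (anonymous version) or by a fixed agent (neutral version). For $n$ agents and $m\geq 3$ alternatives, they prove that neutral maxmin rules always have the property, and that anonymous ones have it exactly when $n\geq m-1$ or $n$ divides $m-1$. They also classify some scoring rules. For the remaining ones, they expect the answer to depend on the particular scores, and they leave the question open.

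We solve the problem for a class that contains both families. A \emph{positional rule} evaluates each alternative by a function of its positions in the agents' rankings, and selects an alternative of highest value with one of the two tie-breakers. We only ask that the function be symmetric and nondecreasing. Thus the class also contains leximin rules, rules based on the median position, and the rank-dependent scoring rules of \citet{goldsmith}.

Our main result, for $n\geq 2$ and $m\geq 3$, is that every regret-free truth-telling positional rule is a \emph{generalized maxmin rule}. Such a rule first compares alternatives by their worst position, truncated at a cap. It may then penalize an alternative for the number of agents who place it in that position, but it uses no other information. All neutral generalized maxmin rules are regret-free truth-telling, and for the anonymous ones we give a necessary and sufficient condition. Hence, among positional rules, regret avoidance forces the maxmin principle in this generalized form.

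Two consequences stand out. Write $m=(g-1)n+r$ with $1\leq r\leq n$. First, a non-constant anonymous positional rule that is regret-free truth-telling exists if and only if $m\leq n$ or $2r\leq n+1$, and then it can be taken to be efficient. Second, we classify all scoring rules under both tie-breakers. With $n\geq 3$, the regret-free truth-telling ones that are missing from ABF are those whose highest non-maximal score is $s_g$, with $g\geq 2$, and that satisfy
\[
s_m-s_{g-1}>\lfloor n/r\rfloor\,(s_m-s_g),
\]
together with $2r\leq n+1$ in the anonymous case. Here $s_k$ is the score of the $k$-th position from the bottom.

The starting point is an invariance property of all regret-free truth-telling rules, positional or not: an agent cannot affect the outcome without altering the part of his ranking that lies strictly below it. This property also shows that the monotonicity condition in ABF's theorem on Condorcet consistent rules is redundant.

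\subsection{Related literature}

\citet{conitzer} study manipulations that dominate truth-telling on a set of profiles considered possible by the agent. \citet{reijngoud} and \citet{endriss} consider, among other cases, an agent who knows the winner. As ABF point out, immunity to manipulation in that case is the same as regret-free truth-telling. \citet{gori} develops a general model of such limited information.

The work closest to ours is ABF, which extends the results of \citet{reijngoud} on scoring rules. We recall its results next to ours. Our proof of sufficiency builds on its idea of punishing a misreport by electing an alternative that the misreport has lifted. Manipulations that reorder alternatives above the winner are used by ABF and by \citet{berzi}, for rules with suitable monotonicity properties. We need no such property to rule them out.

Two recent papers treat different incentive notions. \citet{berzi} analyze scoring correspondences when agents know the set of winners and compare sets by Kelly's extension. \citet{ikeda} requires truth-telling to be optimal when it leads to the agent's worst possible outcome. He shows that, when $n\geq m$, only negative plurality can meet this requirement among scoring rules with a tie-breaking order. Positional rules based on non-additive aggregation are studied by \citet{goldsmith} and \citet{garcia}.

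Section \ref{sec:prelim} contains the definitions and Section \ref{sec:inv} the invariance property. The characterization is in Section \ref{sec:maxmin}. Sections \ref{sec:scoring} and \ref{sec:condorcet} deal with scoring and Condorcet consistent rules, and Section \ref{sec:summary} collects the results. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

We follow the notation of ABF. There is a set $N=\{1,\ldots,n\}$ of \emph{agents} and a set $X$ of $m$ \emph{alternatives}. Throughout, $n\geq 2$ and $m\geq 3$. Let $\PP$ be the set of linear orders on $X$. Agent $i$ has a \emph{preference} $P_i\in\PP$, with weak counterpart $R_i$. Positions are counted from the bottom, and $t_k(P_i)$ is the alternative in position $k$, so that $t_m(P_i)$ is the agent's \emph{top}. A \emph{rule} is a function $f:\PP^n\longrightarrow X$. We do not require it to be onto. It is \emph{efficient} if there is never an alternative that all agents prefer to the outcome.

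We define integers $g$ and $r$ by
\[
m=(g-1)n+r,\qquad 1\leq r\leq n.
\]
Thus $g=\lceil m/n\rceil\leq m-1$, and $g=1$ if and only if $m\leq n$. At every profile, at least $r$ alternatives are in position $g$ or higher for all agents.

The \emph{position vector} of $x$ at $P$ is the vector $u\in\{1,\ldots,m\}^n$ such that $x=t_{u_i}(P_i)$ for each $i\in N$. An \emph{index} is a function $W:\{1,\ldots,m\}^n\longrightarrow\mathbb{R}$ that is invariant under permutations of the coordinates and nondecreasing in each of them. We write $W(x,P)$ for its value at the position vector of $x$. The set of \emph{winners} at $P$ is
\[
\WW(P)=\{x\in X: W(x,P)\geq W(y,P)\text{ for each }y\in X\}.
\]

\begin{definition}
A rule $f$ is
\begin{enumerate}[(i)]
\item \textbf{$\boldsymbol{A}$-positional} if there are an index $W$ and a linear order $\succ$ on $X$ such that $f(P)=\max_{\succ}\WW(P)$ for each $P\in\PP^n$;
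\item \textbf{$\boldsymbol{N}$-positional} if there are an index $W$ and an agent $i^\star$ such that $f(P)=\max_{P_{i^\star}}\WW(P)$ for each $P\in\PP^n$.
\end{enumerate}
\end{definition}

We call these the \emph{anonymous} and the \emph{neutral} case. The index $W(u)=\min_i u_i$ gives the \emph{$A$-maxmin} and \emph{$N$-maxmin} rules. Given scores $s_1\leq\cdots\leq s_m$ with $s_1<s_m$, the index $W(u)=\sum_i s_{u_i}$ gives the \emph{$A$-scoring} and \emph{$N$-scoring} rules.

\subsection{Regret-free truth-telling}

The property asks that any misreport that would have helped could also have hurt, as far as the agent can tell from the outcome.

\begin{definition}
A rule $f$ is \textbf{regret-free truth-telling} if, whenever $i\in N$, $P\in\PP^n$ and $P_i'\in\PP$ satisfy $f(P_i',P_{-i})\,P_i\,f(P)$, some $P^\star_{-i}\in\PP^{n-1}$ satisfies
\[
f(P_i,P^\star_{-i})=f(P)\quad\text{and}\quad f(P)\,P_i\,f(P_i',P^\star_{-i}).
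\]
\end{definition}

\section{An invariance property}\label{sec:inv}

An agent who obtains his worst alternative risks nothing by lying, so under a regret-free truth-telling rule he must be unable to change the outcome. ABF use this observation repeatedly. It can be iterated up the agent's ranking.

\begin{proposition}\label{prop:inv}
Let $f$ be regret-free truth-telling and let $f(P)=t_k(P_i)$. If $t_h(P_i')=t_h(P_i)$ for each $h<k$, then $f(P_i',P_{-i})=f(P)$.
\end{proposition}

\begin{proof}
We use induction on $k$. Assume that the statement holds for all positions below $k$, which is vacuous if $k=1$. Suppose that some $Q_{-i}$ satisfies $f(P_i,Q_{-i})=t_k(P_i)$ and $f(P_i',Q_{-i})=t_h(P_i)$ with $h<k$. Since $t_h(P_i)=t_h(P_i')$, the induction hypothesis applies to the profile $(P_i',Q_{-i})$ and the report $P_i$. It gives $f(P_i,Q_{-i})=t_h(P_i)$, a contradiction. Hence $P_i'$ does not hurt agent $i$ at any subprofile compatible with the outcome $f(P)$. By regret-free truth-telling, it does not help him at $P_{-i}$ either. Therefore $f(P_i',P_{-i})=f(P)$.
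\end{proof}

\section{Positional and Condorcet consistent rules}

\subsection{Generalized maxmin rules}\label{sec:maxmin}

Fix a \emph{cap} $\ell\in\{1,\ldots,m\}$ and nonincreasing functions $\phi_1,\ldots,\phi_\ell:\{1,\ldots,n\}\longrightarrow\mathbb{R}$, and set $\phi_h(0)=\phi_h(1)$. The \emph{level} and the \emph{count} of a position vector $u$ are
\[
\lambda(u)=\min\{\ell,u_1,\ldots,u_n\}\quad\text{and}\quad c(u)=|\{i\in N:u_i=\lambda(u)\}|.
\]
Let
\[
I(u)=\big(\lambda(u),\,\phi_{\lambda(u)}(c(u))\big),
\]
and order these pairs lexicographically. Raising a coordinate either raises the level, or keeps the level and does not raise the count. So $I$ is symmetric and nondecreasing. As it takes finitely many values, we may regard it as an index.

\begin{definition}
An \textbf{$\boldsymbol{A}$-generalized maxmin} (\textbf{$\boldsymbol{N}$-generalized maxmin}) rule is an $A$-positional ($N$-positional) rule that can be obtained from an index $I$ of this form.
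\end{definition}

For $h\leq\ell$, the \emph{threshold} $q_h\in\{2,\ldots,n\}\cup\{\infty\}$ is the least $c$ such that $\phi_h(c)<\phi_h(1)$, with $q_h=\infty$ if $\phi_h$ is constant. Our main result is the following.

\begin{theorem}\label{thm:main}
\;
\begin{enumerate}[(i)]
\item An $A$-positional rule is regret-free truth-telling if and only if it is an $A$-generalized maxmin rule whose cap and thresholds satisfy one of the following conditions:
\begin{enumerate}[(a)]
\item $\ell=1$, and either $q_1=\infty$ or $(m-1)q_1\leq n$;
\item $m\leq n$ and $\ell\geq 2$;
\item $m>n$, $r=1$, and $\ell\geq g$;
\item $m>n$, $r\geq 2$, $\ell>g$, and $(r-1)q_g\leq n-1$;
\item $m>n$, $r\geq 2$, $\ell=g$, and $rq_g\leq n+1$.
\end{enumerate}
\item An $N$-positional rule is regret-free truth-telling if and only if it is an $N$-generalized maxmin rule.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
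\end{proof}

Maxmin rules have $\ell=m$ and constant functions $\phi_h$. For them, part (i) reduces to $m\leq n$ or $r=1$, and we recover Theorem 1 of ABF. The choice $\ell=1$ and $q_1=\infty$ gives constant rules in the anonymous case and dictatorships in the neutral case.

The main work is to show that no other positional rule qualifies. By Proposition \ref{prop:inv}, lifting an alternative that an agent already prefers to the outcome must never make it the outcome. If the index responds in a relevant way to a position other than the worst one, we build a profile where such a lift is decisive. The difficulty is that all the other alternatives must be kept from winning, although we know nothing about the index beyond symmetry and monotonicity. We therefore begin with two alternatives that share almost all the top places, and extend the conclusion to other position vectors in stages.

Conditions (a)--(e) come from counting. Under a generalized maxmin rule, an agent can gain only by lowering the outcome, and this lifts a worse alternative. That alternative may be last in the tie-breaking order. The misreport is then risky only if the other agents have enough low positions to defeat all of its rivals.

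Penalizing the count makes more positions available for this purpose. This yields efficient anonymous rules in many cases where $A$-maxmin rules fail, such as $n=3$ and $m=5$.

\begin{corollary}\label{cor:exist}
If $m\leq n$ or $2r\leq n+1$, there is an efficient and regret-free truth-telling $A$-positional rule. Otherwise, every regret-free truth-telling $A$-positional rule is constant.
\end{corollary}

\begin{proof}
Take $\ell=m$ and $\phi_h(c)=-c$ for $c\geq 1$, so that $\ell>g$ and $q_g=2$. The rule is efficient, because an alternative that all agents prefer to $x$ has a higher level than $x$. If $m\leq n$ or $2r\leq n+1$, it satisfies (b), (c) or (d). Conversely, since thresholds are at least $2$, condition (a) with $q_1<\infty$ and condition (b) imply $m\leq n$, while each of (c)--(e) implies $2r\leq n+1$.
\end{proof}

\subsection{Scoring rules}\label{sec:scoring}

Let $k^\star$ be the largest $k$ such that $s_k<s_m$. ABF classify the scoring rules with $k^\star=1$ (negative plurality). For $n\geq 3$, they also classify those with $k^\star=m-1$, with $k^\star n<m$, or with $s_{k^\star-1}=s_{k^\star}$. This leaves open the rules with $1<k^\star<m-1$, $k^\star n\geq m$ and $s_{k^\star-1}<s_{k^\star}$, as well as most rules for two agents. The answer turns on the condition
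\begin{equation}\label{eq:score}
k^\star=g\geq 2\quad\text{and}\quad s_m-s_{g-1}>\left\lfloor\frac{n}{r}\right\rfloor(s_m-s_g).
\end{equation}

\begin{theorem}\label{thm:scoring}
\;
\begin{enumerate}[(i)]
\item An $A$-scoring rule is regret-free truth-telling if and only if one of the following holds: $k^\star=1$ and $n\geq m-1$; \ $k^\star n=m-1$; \ or \eqref{eq:score} and $2r\leq n+1$.
\item An $N$-scoring rule is regret-free truth-telling if and only if one of the following holds: $k^\star=1$; \ $k^\star n<m$; \ \eqref{eq:score}; \ or $n=2$ and $s_1=s_{m-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:scoring}.
\end{proof}

The last case in (ii) is two-agent plurality, where the tie-breaking agent is a dictator. To understand \eqref{eq:score}, recall that at least $r$ alternatives are never ranked below position $g$. One of them is in position $g$ at most $\lfloor n/r\rfloor$ times. The inequality says that such an alternative beats any alternative ranked below $g$ even once.

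\begin{example}
Let $n=3$ and $0\leq\sigma\leq 1$. With $m=4$ and scores $(0,\sigma,1,1)$, either version of the rule is regret-free truth-telling if and only if $\sigma>2/3$. With $m=5$ and scores $(0,\sigma,1,1,1)$, the anonymous version is regret-free truth-telling if and only if $0<\sigma<1$. In this last case the property fails for $3$-approval and for negative plurality, but holds for every rule strictly between them.
\end{example}

\subsection{Condorcet consistent rules}\label{sec:condorcet}

An alternative is a \emph{Condorcet winner} if, against each other alternative, more than half of the agents prefer it. A rule is \emph{Condorcet consistent} if it selects such an alternative at every profile that has one. For $n\geq 3$ and $(n,m)\neq(4,3)$, ABF show that no Condorcet consistent rule is both regret-free truth-telling and monotone. Monotonicity there means that an agent who reorders the alternatives above the outcome never obtains a worse one. By Proposition \ref{prop:inv}, it is implied by regret-free truth-telling.

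\begin{corollary}\label{cor:condorcet}
A Condorcet consistent and regret-free truth-telling rule exists if and only if $n=2$ or $(n,m)=(4,3)$.
\end{corollary}

\begin{proof}
For $n=2$, take a dictatorship. For $(n,m)=(4,3)$, ABF construct such a rule in the remark following their impossibility theorem. In all other cases $\lceil n/m\rceil<n/2$, and we argue directly with the classical cyclic profile \citep[see, e.g.,][]{greenberg}. Assign the $m$ cyclic shifts of a ranking to the agents, each to at most $\lceil n/m\rceil$ of them. Let $x$ be the outcome of a regret-free truth-telling rule, and let $y$ be its predecessor in the cycle. Every agent whose top is not $x$ prefers $y$ to $x$, and these agents are a strict majority. Let them move $y$ to the top, one at a time. By Proposition \ref{prop:inv} the outcome remains $x$, although $y$ ends up as the Condorcet winner.
\end{proof}

\section{Summary}\label{sec:summary}

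Table \ref{tab} lists the results for positional rules. They concern the two tie-breakers defined in Section \ref{sec:prelim}; other ways of breaking ties are not covered.

\begin{table}[ht]
\small
\centering
\begin{tabular}{|c|p{8.6cm}|c|}
\hline
Class & Regret-free truth-telling if and only if & \\
\hline\hline
$A$-positional & generalized maxmin, with one of (a)--(e) & Th.~\ref{thm:main} (i)\\
\hline
$N$-positional & generalized maxmin & Th.~\ref{thm:main} (ii)\\
\hline
$A$-scoring & $k^\star=1$ and $n\geq m-1$; or $k^\star n=m-1$; \newline or \eqref{eq:score} and $2r\leq n+1$ & Th.~\ref{thm:scoring} (i)\\
\hline
$N$-scoring & $k^\star=1$; or $k^\star n<m$; or \eqref{eq:score}; \newline or plurality with $n=2$ & Th.~\ref{thm:scoring} (ii)\\
\hline
\end{tabular}
\caption{\emph{Characterizations for $n\geq 2$ and $m\geq 3$.}}\label{tab}
\end{table}

\appendix

\section{Appendix}

Exponents in vectors denote repetition: $(h^c,m^{n-c})$ has $c$ coordinates equal to $h$ followed by $n-c$ equal to $m$. A \emph{slot} is a pair formed by an agent and a position. We construct profiles by giving slots to alternatives, with no slot used twice and no alternative receiving two slots of the same agent. Any such partial assignment can be completed to a profile, and we complete it arbitrarily. To \emph{hold down} an alternative \emph{at $(h,c)$} is to give it either one slot below position $h$ or $c$ slots in position $h$. If $c=\infty$, only the first option is available, and we read $\lfloor a/\infty\rfloor$ as $0$.

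For a generalized maxmin index, an alternative is \emph{saturated} if it attains the largest possible value $(\ell,\phi_\ell(1))$. Equivalently, it has no position below $\ell$ and fewer than $q_\ell$ positions equal to $\ell$. Saturated alternatives are winners, and every winner has level at least $\min\{\ell,g\}$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The theorem follows from Lemmas \ref{lem:structure}, \ref{lem:suff} and \ref{lem:nec} below. We first restate Proposition \ref{prop:inv} in terms of the index.

\begin{lemma}\label{lem:lift}
Let $f$ be a regret-free truth-telling $A$-positional or $N$-positional rule with index $W$. Let $x\in\WW(P)$ and $y\,P_j\,x$, and let $v^+$ be obtained from the position vector of $y$ by raising its $j$-th coordinate.
\begin{enumerate}[(i)]
\item We have $W(v^+)\leq W(x,P)$, provided in the neutral case that $x$ is the top of some agent.
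\item If $y\notin\WW(P)$, we have $W(v^+)<W(x,P)$, provided in the neutral case that some agent prefers $y$ to $x$ and $x$ to all other winners.
\end{enumerate}
\end{lemma}

\begin{proof}
Relabeling alternatives or agents preserves regret-free truth-telling, so we are free to choose the tie-breaking order or agent. Let $P'$ be obtained by moving $y$ up to position $v_j^+$ in $P_j$. This moves neither $x$ nor the alternatives below it. For (i), choose an order that starts with $x$, or an agent whose top is $x$. Then $f(P)=x$, so $f(P')=x$ by Proposition \ref{prop:inv}, and the inequality follows. For (ii), choose an order that starts with $y,x$, or the agent in the statement. Again $f(P')=f(P)=x$. Since the tie-breaking at $P'$ favors $y$ over $x$, we have $y\notin\WW(P')$.
\end{proof}

The proviso in (ii) holds if some agent ranks $y$ first and $x$ second. It also holds if $x$ is the only winner.

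\begin{lemma}\label{lem:structure}
A regret-free truth-telling $A$-positional or $N$-positional rule is a generalized maxmin rule with the same tie-breaking.
\end{lemma}

\noindent\emph{Proof.} Let $f$ be such a rule, with index $W$. In the neutral case, redefine $W(m^n)$ to be $W(m-1,m^{n-1})$. The result is still an index and defines the same rule, since a unanimous top is still a winner and is selected by the tie-breaking agent. Set
\[
w_0=-\infty,\qquad w_k=W(k,m^{n-1}),\qquad \phi_h(c)=W(h^c,m^{n-c})\quad(c\geq 1),
\]
and let $\ell$ be the least $k$ with $w_k=w_m$. We show that $f$ is the generalized maxmin rule with these parameters. Note that a vector with a coordinate at most $k$ has value at most $w_k$, and that $w_{m-1}=w_m$ in the neutral case.

A vector has \emph{type} $(h,c)$ if its smallest coordinate is $h$ and appears exactly $c$ times. The pair $(h,c)$ is \emph{attainable} if
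\[
(h-1)n+\lfloor n/c\rfloor\geq m,
\]
that is, if there are enough slots to hold down all alternatives at $(h,c)$. In the anonymous case every vector is \emph{admissible}. In the neutral case a vector is \emph{admissible} if some coordinate equals $m$.

\begin{claim}\label{c1}
If $h\leq m-1$, $W((m-1)^n)>w_{h-1}$, and $(h,c)$ is attainable, then $W(h^c,(m-1)^{n-c})>w_{h-1}$.
\end{claim}

This is immediate for $h=1$ and $h=m-1$. Let $2\leq h\leq m-2$ and suppose that the claim fails. Take the least $c\geq 1$ with $W(h^c,(m-1)^{n-c})\leq w_{h-1}$; then $(h,c)$ is attainable. Give $x$ the vector $(h-1,m^{n-1})$ and $y$ the vector $(h^c,(m-1)^{n-c})$. Put a third alternative in position $m$ for agent 1 and in position $h-1$ for agent 2. Hold down the other $m-3$ alternatives at $(h,c)$, which is possible because $(h-1)n-2+\lfloor n/c\rfloor-1\geq m-3$.

None of these $m-3$ alternatives is anybody's top, so by the choice of $c$ all alternatives have value at most $w_{h-1}$. Hence $x$ is a winner, and it is the top of agent 2. Raising the first coordinate of $y$ to $m-1$ gives a value above $w_{h-1}$, by the minimality of $c$ or, if $c=1$, by hypothesis. This contradicts Lemma \ref{lem:lift} (i).

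\begin{claim}\label{c2}
Let $h\leq m-2$ and $2a\leq n$, and let $(h,a)$ be attainable. If $a=1$ or $W(h^a,(m-1)^{n-a})>w_{h-1}$, then $W(h^a,m^a,(m-1)^{n-2a})=\phi_h(a)$.
\end{claim}

Let $\alpha_j=W(h^a,m^j,(m-1)^{n-a-j})$ for $0\leq j\leq n-a$. This sequence is nondecreasing, and we must show that $\alpha_a=\alpha_{n-a}$. Take $j,k\geq a$ with $j+k=n-1$, labeled so that $\alpha_j\geq\alpha_k$. Place $x$ and $y$ as follows:
\[
\begin{array}{l|ccccc}
\text{number of agents} & 1 & a-1 & a & j-a & k-a+1\\
\hline
\text{position of }x & h & h & m & m & m-1\\
\text{position of }y & m-1 & m & h & m-1 & m
\end{array}
\]
Their values are $\alpha_j$ and $\alpha_k$. Hold down the other $m-2$ alternatives at $(h,a)$, which attainability allows. Each of them is the top of at most one agent. So one that receives $a$ slots in positions at most $h$ has value at most $\alpha_1$. This covers all of them if $a=1$. If $a>1$, the rest have value at most $w_{h-1}<\alpha_0$. Hence $x$ is a winner.

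Some agent has top $x$, and some agent ranks $y$ first and $x$ second. Apply Lemma \ref{lem:lift}, raising $y$ to the top for the agent in the first column. It gives $\alpha_{k+1}\leq\alpha_j$, with strict inequality if $\alpha_k<\alpha_j$. If $\alpha_j=\alpha_k$, the same argument with $j$ and $k$ interchanged gives $\alpha_{j+1}\leq\alpha_k$. In both cases, $\alpha_j-\alpha_{k+1}$ and $\alpha_{j+1}-\alpha_k$ have the same sign, where zero counts as a sign of its own. This conclusion is symmetric in $j$ and $k$, so it does not depend on the labeling. Therefore the sign of $\alpha_j-\alpha_{n-j}$ is the same for all $j$ with $a\leq j\leq n-a$. The differences at $j=a$ and $j=n-a$ are opposite numbers, so both are zero. This proves the claim.

\medskip
In particular,
\begin{equation}\label{eq:edge}
W(m-2,m,(m-1)^{n-2})=w_{m-2}.
\end{equation}
Indeed, this is trivial if $n=2$, and $(m-2,1)$ is attainable if $n\geq 3$.

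\begin{claim}\label{c3}
An admissible vector has value $w_m$ if all its coordinates exceed $\ell$, or if it has a type $(\ell,b)$ with $\phi_\ell(b)=w_m$.
\end{claim}

This is immediate if $\ell\geq m-1$, so let $\ell\leq m-2$. We first show that
\begin{equation}\label{eq:edge2}
W(\ell,m,(m-1)^{n-2})=w_m.
\end{equation}
Otherwise $n\geq 3$. Raising the coordinates $m-1$ to $m$ one at a time, we find a vector $v=(\ell,m,m-1,v_4,\ldots,v_n)$, with $v_i\in\{m-1,m\}$ for $i\geq 4$, whose value is below $w_m$ and becomes $w_m$ when the third coordinate is raised. Give $v$ to $y$. Give $x$ the positions $m,m-1,m-2$ for agents $1,2,3$, and the free position in $\{m-1,m\}$ for every other agent. By \eqref{eq:edge}, $x$ has value $w_{m-2}=w_m$. Agent 2 ranks $y$ first and $x$ second, so Lemma \ref{lem:lift} (ii) with $j=3$ gives a contradiction.

Now suppose that the claim fails for some vector. Raise its coordinates above $\ell$ to $m$, one at a time. We find an admissible $v$ and an agent $j$ such that $\ell<v_j<m$, $W(v)<w_m$, and raising $v_j$ to $m$ gives the value $w_m$. Some other coordinate of $v$ is below $m$, since otherwise $W(v)\geq w_\ell=w_m$. Give $v$ to $y$. Put $x$ in position $\ell$ for agent $j$ and in the highest free position for every other agent. Then $x$ is somebody's top, and it has value $w_m$ by \eqref{eq:edge2}. In the neutral case, an agent with $v_i=m$ ranks $y$ first and $x$ second. This contradicts Lemma \ref{lem:lift} (ii).

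\begin{claim}\label{c4}
If $2\leq\ell\leq m-2$, then $W((m-1)^n)=w_m$. Moreover, for any value of $\ell$, if $h\leq\min\{\ell,m-1\}$ and $(h,c)$ is attainable, then $W(h^c,(m-1)^{n-c})>w_{h-1}$.
\end{claim}

There is nothing to prove if $\ell=1$. Otherwise, by Claim \ref{c1}, it suffices to establish the following two facts.

\begin{enumerate}
\item[\textbf{1.}] \textbf{If $\boldsymbol{2\leq\ell\leq m-2}$, then $\boldsymbol{W((m-1)^n)=w_m}$.} In the anonymous case this is part of Claim \ref{c3}. Suppose that it fails in the neutral case. Give $x$ the vector $(m-2,m^{n-1})$ and $y$ the vector $((m-1)^n)$. Let $z$ be first for agent 1 and last for agent 2. Then $x$ has value $w_m$, while $y$ and $z$ have smaller values, the latter because $w_1<w_m$. So $x$ is the best winner for agent 1. By Claim \ref{c3}, raising the first coordinate of $y$ to $m$ gives the value $w_m$. This contradicts Lemma \ref{lem:lift} (ii).

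\item[\textbf{2.}] \textbf{If $\boldsymbol{\ell\geq m-1}$, then $\boldsymbol{W((m-1)^n)>w_{m-2}}$.} Suppose not. As $w_m>w_{m-2}$, there is $v\in\{m-1,m\}^n$ with $v_1=m-1$ and $W(v)\leq w_{m-2}<W(m,v_2,\ldots,v_n)$. Give $v$ to $y$. Put $x$ in position $m-2$ for agent 1 and in the free position in $\{m-1,m\}$ for every other agent. Agent 2 ranks all remaining alternatives in positions at most $m-2$, so no value exceeds $w_{m-2}$. If $x$ is somebody's top, it is a winner by \eqref{eq:edge}, contradicting Lemma \ref{lem:lift} (i).

Hence $v=(m-1,m^{n-1})$ and $w_{m-1}=w_{m-2}<w_m$, so we are in the anonymous case. By Lemma \ref{lem:lift} (i), $x$ is not a winner, and thus $W(m-2,(m-1)^{n-1})<w_{m-2}$. Consider a new profile where $x$ has the vector $(m-2,m^{n-1})$ and $y$ has the vector $(m-1,m-2,(m-1)^{n-2})$. There is no unanimous top, so no value exceeds $w_{m-1}=w_{m-2}$. Thus $x$ is a winner and $y$ is not. By \eqref{eq:edge}, raising the first coordinate of $y$ to $m$ gives the value $w_{m-2}$, contradicting Lemma \ref{lem:lift} (ii).
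\end{enumerate}

\begin{claim}\label{c5}
Let $h\leq\min\{\ell,m-2\}$, $1\leq a\leq b\leq n-a$, $\phi_h(a)=\phi_h(b)$, and
\begin{equation}\label{eq:count}
(h-1)n+\lfloor(n-b)/a\rfloor\geq m-1.
\end{equation}
Then every admissible vector of type $(h,b)$ has value $\phi_h(a)$.
\end{claim}

Since $b\geq a$, \eqref{eq:count} implies that $(h,a)$ is attainable. By Claim \ref{c4}, $\phi_h(a)>w_{h-1}$ and Claim \ref{c2} applies. Suppose that the conclusion fails. Raising coordinates one at a time, we find an admissible $v$ of type $(h,b)$ and an agent $j$ such that $h<v_j<m$, $W(v)<\phi_h(a)$, and raising $v_j$ to $m$ gives the value $\phi_h(a)$.

Choose a set $S\subseteq\{i:v_i>h\}$ of $a$ agents that contains $j$. In the neutral case, if $a+b<n$, choose it so that it omits an agent with $v_i=m$. Give $v$ to $y$. Put $x$ in position $h$ for the agents in $S$ and in the highest free position for the others. Then $x$ is the top of at least $b\geq a$ agents, so its value is $\phi_h(a)$ by Claim \ref{c2}. By \eqref{eq:count}, we can hold down the other $m-2$ alternatives at $(h,a)$. Their values are then at most $\phi_h(a)$, so $x$ is a winner and $y$ is not.

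In the neutral case, if $a+b<n$, the omitted agent ranks $y$ first and $x$ second. If $a+b=n$, then $x$ and $y$ fill position $h$, the other alternatives have value at most $w_{h-1}$, and $x$ is the only winner. In all cases Lemma \ref{lem:lift} (ii) gives a contradiction.

\medskip
Let $\GG(P)$ be the set of winners for the generalized maxmin index defined by $\ell$ and $\phi_1,\ldots,\phi_\ell$.

\begin{claim}\label{c6}
If $y\in\GG(P)$ has an admissible position vector, then $y\in\WW(P)\subseteq\GG(P)$.
\end{claim}

If $y$ is saturated, then $W(y,P)=w_m$ by Claim \ref{c3}. An unsaturated alternative has value at most $w_{\ell-1}$, or at most $\phi_\ell(c)$ for some $c\geq q_\ell$. Both are less than $w_m$, and the claim follows.

Otherwise, $y$ has a type $(h,b)$ with $h\leq\min\{\ell,m-1\}$, and no alternative has its worst position above $h$. Let $M$ be the set of alternatives with worst position $h$, and let $a$ be the least count in $M$. Then $a\leq b$ and $\phi_h(a)=\phi_h(b)$. We have $|X\setminus M|\leq(h-1)n$ and $|M|\leq 1+\lfloor(n-b)/a\rfloor$. So \eqref{eq:count} holds and $(h,a)$ is attainable.

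If $M=\{y\}$, then $(h-1)n\geq m-1$ and $(h,n)$ is attainable. Claim \ref{c4} gives $W(y,P)\geq W(h^n)>w_{h-1}$, so $\WW(P)=\{y\}$. If $|M|\geq 2$, then $a+b\leq n$ and $W(y,P)=\phi_h(a)$. This equality is immediate if $h=m-1$, and follows from Claim \ref{c5} otherwise. Alternatives outside $M$ have value at most $w_{h-1}$, which is less than $\phi_h(a)$ by Claim \ref{c4}. An alternative in $M$ with count $c$ has value at most $\phi_h(c)\leq\phi_h(a)$, and the last inequality is strict if it is not in $\GG(P)$. This proves the claim.

\medskip
In the anonymous case, Claim \ref{c6} gives $\WW=\GG$, and we are done. In the neutral case, let $x=f(P)$ and $y=\max_{P_{i^\star}}\GG(P)$, and suppose that $x\neq y$. If $y\,P_{i^\star}\,x$, let $j=i^\star$. Otherwise $x\notin\GG(P)$, so $I(x,P)<I(y,P)$ and some agent $j$ prefers $y$ to $x$. Let $P'$ be obtained by moving $y$ to the top of $P_j$. By Proposition \ref{prop:inv}, $f(P')=x$. At $P'$, alternative $y$ belongs to $\GG(P')$ and has an admissible vector, so $y\in\WW(P')\subseteq\GG(P')$. In the first case $y$ is the top of $i^\star$, and hence $f(P')=y$. In the second case $x\notin\GG(P')$, because its positions have not changed. Both contradict $f(P')=x$. \hfill$\square$

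\bigskip
In the next two lemmas we use the inequality
\begin{equation}\label{eq:room}
m-k\leq(k-1)(n-1)+\lfloor(n-1)/q_k\rfloor,
\end{equation}
for $k\leq\ell$. It says that $n-1$ agents have enough slots to hold down $m-k$ alternatives at $(k,q_k)$. It is equivalent to $m-1\leq(k-1)n+\lfloor(n-1)/q_k\rfloor$. Therefore it holds if $k>g$, fails if $k<g$, and for $k=g$ is equivalent to $r-1\leq\lfloor(n-1)/q_g\rfloor$. In particular, it holds for $k=g$ under each of (c), (d) and (e).

\begin{lemma}\label{lem:suff}
Every $N$-generalized maxmin rule is regret-free truth-telling. So is every $A$-generalized maxmin rule that satisfies one of (a)--(e).
\end{lemma}

\noindent\emph{Proof.} Let $x=f(P)$ and $\widehat P=(P_i',P_{-i})$, and assume that $f(\widehat P)\,P_i\,x$. Let $p\leq m-1$ and $p'$ be the positions of $x$ in $P_i$ and $P_i'$. Given a subprofile $P^\star_{-i}$, write $Q=(P_i,P^\star_{-i})$ and $Q'=(P_i',P^\star_{-i})$. We need to find $P^\star_{-i}$ such that $f(Q)=x$ and $x\,P_i\,f(Q')$.

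For every $P^\star_{-i}$,
\begin{equation}\label{eq:K}
y\,P_i\,x\ \text{ and }\ I(y,Q)\leq I(x,Q)\quad\text{imply}\quad I(y,Q')\leq I(y,Q).
\end{equation}
Indeed, the level of $y$ at $Q$ is at most $p$, which is below its position in $P_i$. Raising that position changes neither its level nor its count.

It follows that $I(x,\widehat P)<I(x,P)$. Otherwise, $y=f(\widehat P)$ would satisfy
\[
I(y,\widehat P)\leq I(y,P)\leq I(x,P)\leq I(x,\widehat P)\leq I(y,\widehat P),
\]
and $x$ and $y$ would be winners at both profiles. If $i$ breaks ties, this contradicts $f(P)=x$. If not, the tie-breaking order is the same at both profiles, and this contradicts $x\neq y$. Hence $p'<p$ and $p'\leq\ell$. There are two cases.

\medskip
\noindent\textbf{1. $\boldsymbol{p'<\ell}$.} Let $k=\min\{p,\ell\}\geq 2$ and $e=(k,\phi_k(1))$. Since $x$ drops below position $k$, some alternative $z$ is below position $k$ in $P_i$ and in position $k$ or higher in $P_i'$. Let all agents other than $i$ rank $x$ first and $z$ second. Then $I(x,Q)=e\geq I(x,P)$, and $z$ has level below $k$ at $Q$. At $Q'$, $x$ has level below $k$ and $z$ has level at least $k$. If $k=m-1$, all other alternatives have level below $k$, so $f(Q)=x$ and $f(Q')=z$, as required. Assume then that $k\leq m-2$, so that $I(z,Q')\geq e$.

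\begin{enumerate}
\item[\textbf{1.1.}] \textbf{Anonymous case.} Since $x$ is a winner at $P$, we have $k\geq\min\{\ell,g\}$. As $\ell\geq 2$, one of (b)--(e) holds. Under (b) we have $k>g=1$, and under the others $k\geq g$. So \eqref{eq:room} holds. Using the slots of the agents other than $i$, hold down at $(k,q_k)$ the $m-k$ alternatives other than $x$ that are in position $k$ or higher in $P_i$. Their values are below $e$ at both $Q$ and $Q'$. Thus $x$ is the only winner at $Q$, and every winner at $Q'$ is below position $k$ in $P_i$.

\item[\textbf{1.2.}] \textbf{Neutral case.} Let each agent $j\neq i$ order the remaining alternatives as in $P_j$. None of them rises, so their values at $Q$ are at most $e$. If $i^\star\neq i$, then $f(Q)=x$ because $x$ is the top of $i^\star$. By \eqref{eq:K}, any $y$ with $y\,P_i\,x$ has $I(y,Q')\leq e\leq I(z,Q')$, and $i^\star$ prefers $z$ to $y$. So $y$ is not selected at $Q'$. If $i^\star=i$, any such $y$ is not a winner at $P$. Its value is therefore below $e$ at $Q$ and, by \eqref{eq:K}, at $Q'$. Again $f(Q)=x$ and $y$ is not selected at $Q'$. As $x$ is not a winner at $Q'$, we get $x\,P_i\,f(Q')$.
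\end{enumerate}

\noindent\textbf{2. $\boldsymbol{p'=\ell}$.} Then $\ell<p\leq m-1$, so $\ell\leq m-2$. Since the value of $x$ drops, it has level $\ell$ at both $P$ and $\widehat P$, the threshold $q=q_\ell$ is finite, and at least $q-1$ agents other than $i$ have $x$ in position $\ell$ at $P$. Let $z$ be an alternative in position at most $\ell$ in $P_i$ and above $\ell$ in $P_i'$.

\begin{enumerate}
\item[\textbf{2.1.}] \textbf{Anonymous case.} Let $\bar z=t_\ell(P_i)$. We use the slots of the agents other than $i$ as follows.
\begin{itemize}
\item Of $x$ and $z$, the one that comes later in $\succ$ is ranked first by all of them. The other is in position $\ell$ for $q-1$ of them and in position $m-1$ for the rest.
\item The $m-\ell-1$ alternatives other than $x$ that are above position $\ell$ in $P_i$ are held down at $(\ell,q)$.
\item If $\bar z\neq z$, then $\bar z$ is held down at $(\ell,q-1)$.
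\end{itemize}
There are enough slots. Under (a), $\bar z=z$ and we need $(m-1)q-1\leq n-1$ slots in position $1$. Under (b), (c) or (d), we have $(\ell-1)(n-1)\geq m-\ell$, so the slots below $\ell$ suffice for the last two items. Under (e), the slots below $g$ accommodate all but $r-2$ of the alternatives in the second item, and we need at most $(r-2)q+2(q-1)=rq-2\leq n-1$ slots in position $g$.

At $Q$, $x$ is saturated. The only other alternative that can be saturated is $z$, and only if $x\succ z$. So $f(Q)=x$. At $Q'$, $z$ is saturated, no alternative above $x$ in $P_i$ is saturated, and $x$ is saturated only if $z\succ x$. So $x\,P_i\,f(Q')$.

\item[\textbf{2.2.}] \textbf{Neutral case with $\boldsymbol{i^\star=i}$.} Start from $P_{-i}$. Choose $q-1$ agents who have $x$ in position $\ell$, and let them interchange $z$ with their top. Let the remaining agents move $z$ and $x$ to the first and second places. No alternative other than $x$ and $z$ rises. The alternatives above $x$ in $P_i$ are not winners at $P$, so they are not saturated at $Q$. Since $x$ is saturated at $Q$, we have $f(Q)=x$. At $Q'$, $z$ is saturated, whereas $x$ is not and, by \eqref{eq:K}, neither are the alternatives above $x$ in $P_i$. So $x\,P_i\,f(Q')$.

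\item[\textbf{2.3.}] \textbf{Neutral case with $\boldsymbol{i^\star\neq i}$.} Suppose that $q=n$. Then all agents other than $i$ have $x$ in position $\ell$ at $P$. If $y=f(\widehat P)$ had level $\ell$ at $P$, all agents would prefer $y$ to $x$, and $x$ would not be selected. So $y$ has level below $\ell$ at $P$ and, by \eqref{eq:K}, at $\widehat P$. This is impossible, as $x$ has level $\ell$ at $\widehat P$.

Hence $q-1\leq n-2$. Let $q-1$ agents other than $i$ and $i^\star$ rank $z$ first and put $x$ in position $\ell$. Let the remaining agents, including $i^\star$, rank $x$ first and $z$ second. At $Q$, $x$ is saturated, so $f(Q)=x$. At $Q'$, $z$ is saturated and $x$ is not, so $f(Q')=z$. \hfill$\square$
\end{enumerate}

\begin{lemma}\label{lem:nec}
An $A$-generalized maxmin rule that satisfies none of (a)--(e) is not regret-free truth-telling.
\end{lemma}

\noindent\emph{Proof.} Let $z$ be last in $\succ$, so that it is selected only when it is the only winner. We give an alternative $x$ and preferences $P_1,P_1'$ with two properties. The report $P_1'$ is \emph{safe}: $f(P_1,P_{-1})=x$ implies $f(P_1',P_{-1})\,R_1\,x$. It is also \emph{effective}: some $P_{-1}$ has $f(P_1,P_{-1})=x\neq f(P_1',P_{-1})$. Together, these violate regret-free truth-telling. There are three cases.

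\begin{enumerate}
\item[\textbf{1.}] \textbf{$\boldsymbol{\ell=1}$.} Then $q_1\leq n<(m-1)q_1$. Let $x$ be first in $\succ$. Let $P_1$ have $z$ in position $1$ and $x$ in position $2$, and let $P_1'$ interchange them. For $z$ to be the only winner, each other alternative must be ranked last at least $q_1$ times, which is impossible. So $P_1'$ is safe. Let $q_1-1$ of the other agents rank $x$ last, and let the rest rank $z$ last. Under $P_1$, $x$ is saturated and is selected. Under $P_1'$, it is not saturated, while any third alternative is. So $P_1'$ is effective.

\item[\textbf{2.}] \textbf{$\boldsymbol{\ell\geq 2}$ and \eqref{eq:room} fails for $\boldsymbol{k=\min\{\ell,g\}}$.} As (b) fails, $k\geq 2$. Let $x$ be first in $\succ$. Let $P_1$ have $z$ in position $k-1$ and $x$ in position $k$, and let $P_1'$ interchange them. Winners have level at least $k$, so the outcome under $P_1'$ is either $z$ or an alternative above $x$ in $P_1$. The value of $z$ is at most $(k,\phi_k(1))$. If $z$ were the only winner, the other agents would hold down at $(k,q_k)$ all the $m-k$ alternatives above $x$, and \eqref{eq:room} would hold. So $P_1'$ is safe, and it never yields $x$.

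It remains to see that $x$ can be selected under $P_1$. Let the other agents rank $x$ first, so that its value is $(k,\phi_k(1))$. If $k=\ell$, then $x$ is saturated. If $k=g<\ell$, give each of the $m-g\leq g(n-1)$ alternatives above $x$ a slot of another agent in a position at most $g$. In both cases $x$ is a winner and is selected.

\item[\textbf{3.}] \textbf{$\boldsymbol{\ell\geq 2}$ and \eqref{eq:room} holds for $\boldsymbol{k=\min\{\ell,g\}}$.} Then $\ell\geq g$ and $r-1\leq\lfloor(n-1)/q_g\rfloor$. As (b)--(e) fail, we have $\ell=g\geq 2$, $r\geq 2$, $q=q_g<\infty$, and $rq\geq n+2$. Note that $m\geq 2g\geq g+2$. Let $\bar z$ and $x$ be first and second in $\succ$. Let $P_1$ and $P_1'$ differ only as follows:
\[
\begin{array}{c|ccc}
\text{position} & g-1 & g & g+1\\
\hline
P_1 & z & \bar z & x\\
P_1' & \bar z & x & z
\end{array}
\]
Suppose that $f(P_1,P_{-1})=x$ and $x\,P_1\,f(P_1',P_{-1})$. Winners have level $g$, so the outcome at $(P_1',P_{-1})$ is $z$, and no other alternative is saturated there. We count the slots of the agents other than 1. Each of the $m-g-1$ alternatives above $x$ in $P_1$ is held down at $(g,q)$. Alternative $\bar z$ is not saturated at $(P_1,P_{-1})$, since it would otherwise be selected, so it is held down at $(g,q-1)$. Among these $m-g$ alternatives, at least $m-g-(g-1)(n-1)=r-1$ receive no slot below $g$. Together they take at least $(r-1)q-1$ slots in position $g$. Finally, $x$ has no slot below $g$, as it wins at $(P_1,P_{-1})$, so it takes at least $q-1$ slots in position $g$. The total is at least $rq-2\geq n$, but only $n-1$ are available. So $P_1'$ is safe.

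Now let all other agents rank $t_m(P_1)$ first, and let agent 2 rank $\bar z$ last. Let $q-1$ of the other agents put $x$ in position $g$, and let the rest put it in position $m-1$. Under $P_1$, $x$ is saturated and $\bar z$ is not, so $x$ is selected. Under $P_1'$, $t_m(P_1)$ is saturated and $x$ is not. So $P_1'$ is effective. \hfill$\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:scoring}}\label{app:scoring}

Let $d_k=s_m-s_k$. The winners are the alternatives whose position vector $u$ minimizes the \emph{loss} $\sum_i d_{u_i}$. If $n=2$ and $s_1=s_{m-1}$, the $N$-scoring rule is a dictatorship and is regret-free truth-telling. We exclude this rule from now on.

We first consider three cases in which the scoring rule is a generalized maxmin rule. In each of them the neutral version is regret-free truth-telling by Lemma \ref{lem:suff}, and Lemmas \ref{lem:suff} and \ref{lem:nec} decide the anonymous version.

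\begin{enumerate}
\item[\textbf{1.}] $\boldsymbol{k^\star=1}$. Take $\ell=2$, $\phi_1(c)=-c$ for $c\geq 1$, and $\phi_2$ constant. One of (a)--(e) holds if and only if $m\leq n$, or $g=2$ and $r=1$. This is equivalent to $n\geq m-1$.

\item[\textbf{2.}] $\boldsymbol{k^\star n<m}$. Then $k^\star<g$, and the winners are the alternatives that all agents rank above position $k^\star$. Take $\ell=k^\star+1\leq g$ and constant functions $\phi_h$. One of (a)--(e) holds if and only if $\ell=g$ and $r=1$, that is, $k^\star n=m-1$.

\item[\textbf{3.}] \textbf{Condition \eqref{eq:score} holds.} At each profile, some alternative has no position below $g$ and at most $\lfloor n/r\rfloor$ positions equal to $g$. Its loss is less than $d_{g-1}$. So the winners are those alternatives with no position below $g$ that appear least often in position $g$. Take $\ell=g+1$, $\phi_g(c)=-c$ for $c\geq 1$, and all other $\phi_h$ constant. Then $q_g=2$, and one of (a)--(e) holds if and only if $2r\leq n+1$.
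\end{enumerate}

It remains to show that a regret-free truth-telling scoring rule with $k^\star\geq\max\{g,2\}$ satisfies \eqref{eq:score}. We use the notation and the claims in the proof of Lemma \ref{lem:structure}, for the index $W(u)=\sum_i s_{u_i}$, with $W(m^n)$ redefined as there in the neutral case.

First, $k^\star\leq\min\{\ell,m-1\}$. Indeed, $\ell=k^\star+1$ unless we are in the neutral case and $k^\star=m-1$. In that case, $\ell$ is the least $k$ with $s_k=s_{m-1}$, and \eqref{eq:edge} gives $(n-2)d_{m-1}=0$, so $n=2$. We have excluded $\ell=1$. If $2\leq\ell\leq m-2$, Claim \ref{c4} gives $2s_{m-1}=w_m=s_{m-1}+s_m$, which is false. So $\ell=m-1=k^\star$.

Suppose that $k^\star>g$, and let $h=k^\star-1$. Then $h\leq m-2$ and $hn\geq m$. If $n\geq 3$, Claim \ref{c5} with $a=b=1$ gives $W(h,k^\star,m^{n-2})=W(h,m^{n-1})$, contradicting $d_{k^\star}>0$. If $n=2$, then $h\geq g\geq 2$, and Claim \ref{c4} applied to $(h,1)$ gives $d_h<d_{h-1}$. Give $x$ the vector $(h,m)$ and $y$ the vector $(k^\star,h)$. Give each of the other $m-2\leq 2(h-1)$ alternatives a slot below $h$. Then $x$ is the only winner, and raising the first coordinate of $y$ to $m$ gives it the value of $x$. This contradicts Lemma \ref{lem:lift} (ii).

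Therefore $k^\star=g\geq 2$. Let $c=\lfloor n/r\rfloor$. Since $\lfloor n/c\rfloor\geq r$, the pair $(g,c)$ is attainable. By Claim \ref{c4},
\[
c\,d_g\leq c\,d_g+(n-c)\,d_{m-1}<d_{g-1},
\]
which is \eqref{eq:score}. \hfill$\square$

\end{document}
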